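# The Variance Dichotomy in Continuous Simulation Optimization: An Exact Minimax Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Du and Hong (2026) bounded the minimax error of continuous simulation optimization from below by the larger of a variance-dependent and a variance-independent term. Their objectives lie between polynomial envelopes of orders $\alpha\le\beta$. For $\alpha<\beta$, we replace the bound by an asymptotic equality that holds uniformly over the noise level. After rescaling, the minimax expected error converges to a single continuous function of the noise. We identify its noiseless value through an extremal problem and locate its high-noise constant within a factor $1.17$. We also show that the transition is not a maximum of two terms. For $\alpha=\beta$, we determine the exponent of exponential convergence up to a factor that tends to one as the envelope ratio grows.

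## 1 Introduction

Continuous simulation optimization (CSO) seeks the maximizer of a function on a continuum from a limited number of noisy evaluations. Any fixed amount of noise slows the eventual convergence rate, yet a problem with little noise behaves for a long time as if it had none. Du and Hong (2026) called this the *variance dichotomy* and explained it through lower bounds.

Let $\mathcal E_n(\sigma)$ be the minimax expected error with budget $n$ and noise level $\sigma$, and let $D=d(1/\alpha-1/\beta)$. Their two theorems state that

$$
\mathcal E_n(\sigma)\ge
\begin{cases}
c\max\{(\sigma^2/n)^{1/(D+2)},\ n^{-1/D}\},&\alpha<\beta,\\
c\max\{(\sigma^2/n)^{1/2},\ e^{-c'n}\},&\alpha=\beta.
\end{cases}
$$

These bounds give orders of magnitude. They leave open whether the error has a leading constant and whether a maximum describes the passage between the regimes. Du and Hong also ask for the correct exponent $c'$.

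For $\alpha<\beta$, Theorem 1 below proves that, whenever $\sigma^2/n\to0$,

$$
\mathcal E_n(\sigma)=(1+o(1))\,(K/n)^{1/D}\,\Phi\big(\sigma(n/K)^{1/D}\big).
$$

Here $K$ is explicit, and the function $\Phi$ depends only on $(d,\alpha,\beta)$. In particular, noise is free to first order if and only if $\sigma n^{1/D}\to0$.

For $\alpha=\beta$, Theorem 2 shows that the optimal exponent is

$$
(1+o(1))\,\frac{\alpha}{d}\Big(2^{\max(\alpha,1)}\tilde M/M\Big)^{d/\alpha}
$$

as the ratio $M/\tilde M$ of the envelope constants grows.

We do not obtain a closed form for $\Phi$, and for a fixed ratio $M/\tilde M$ we only bracket the exponent. Our algorithms know the parameters of the class, as the minimax formulation permits.

### 1.1 Literature Review

The closest work is Du and Hong (2026), whose hard instances for $\alpha<\beta$ hide a spike on a plateau, following Locatelli and Carpentier (2018). Munos (2011) attains the deterministic orders when the smoothness is known. Bartlett et al. (2019) attain both regimes up to logarithmic factors without that knowledge. Singh (2021) treats noisy and noiseless rates on Besov classes, and Zheng et al. (2026) give localized rates for Matérn classes. Bazarova et al. (2020) prove linear convergence between two parabolas. These works do not determine leading minimax constants.

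Sharp constants are known in other models. Sukharev (1971, 1972) studied optimal noiseless Lipschitz search. Hassidim et al. (2020) treat selection among finitely many arms. For certified Lipschitz optimization, Bachoc et al. (2021) express the order of the cost of one instance by an integral similar to ours, and Zhao (2026) obtains exact instance-dependent asymptotics as the failure probability vanishes. We know of no earlier limit theorem for $\mathcal E_n(\sigma)$.

We borrow the following tools:

- median elimination (Even-Dar et al. 2006);
- change of measure for adaptive sampling (Kaufmann et al. 2016);
- screening by sequential tests (Wald 1947, Lai et al. 2011);
- a random subsample to handle the case of many good points (Hassidim et al. 2020).

Proving that a constant exists by tiling a large problem with small ones is a classical subadditivity idea. Our contributions are the extremal problem, the sweep that attains it, and a way to make tiling work under envelope constraints.

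Section 2 sets up the problem and Section 3 collects lemmas. Sections 4 and 5 give lower and upper bounds, and Section 6 compares different accuracies. Section 7 states the theorems and Section 8 concludes. All proofs are in the E-Companion.

## 2 Problem Formulation

We maximize a Borel function $y$ on $\mathcal X=[0,1]^d$. Write $x^*$ for its maximizer, $y^*=y(x^*)$, and $\Delta(x)=y^*-y(x)$. The norm $\|\cdot\|$ is the maximum norm.

### 2.1 Shape Constraint and Noise

Fix $0<\alpha\le\beta$ and $M\ge\tilde M>0$.

**ASSUMPTION 1.** $\tilde M\|x-x^*\|^\beta\le\Delta(x)\le M\|x-x^*\|^\alpha$ for all $x\in\mathcal X$.

**ASSUMPTION 2.** Given the simulated point $x$, the observation $Y(x)$ is independent of everything else, and $\mathbb Ee^{\lambda(Y(x)-y(x))}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Its law may depend on $x$.

These are the assumptions of Du and Hong. Put

$$
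p=\frac d\alpha,\qquad q=\frac d\beta,\qquad D=p-q,\qquad K=\frac{M^p}{2^d\tilde M^q},\qquad \Gamma=\frac12\Big(\frac{p+2}{p+1}\Big)^{p+1}<\frac e2 .
$$

### 2.2 CSO Algorithms and Minimax Error

An algorithm chooses $n$ points adaptively, possibly at random, and outputs $\hat x\in\mathcal X$. Requiring $\hat x$ to be a simulated point costs at most one more observation. Let

$$
\mathcal E_n(\sigma)=\inf_{\rm algorithms}\ \sup_{\rm problems}\ \mathbb E\Delta(\hat x).
$$

Let $\nu(\epsilon,\sigma)$ be the least budget of an algorithm whose worst-case expected error is at most $\epsilon$. It is nondecreasing in $\sigma$.

### 2.3 Scaled Units and Extremal Constants

Given $\epsilon$, measure values in units of $\epsilon$ and lengths in units of $R=(\epsilon/\tilde M)^{1/\beta}$. The domain becomes a cube of side $1/R$, which we center at the origin. The noise level becomes $s=\sigma/\epsilon$, and Assumption 1 reads

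$$
\|x-x^*\|^\beta\le\Delta(x)\le\|(x-x^*)/\rho\|^\alpha,\qquad \rho=(\epsilon/M)^{1/\alpha}/R. \tag{1}
$$

The left envelope lies below the right one on the domain, because $M\ge\tilde M$. Set

$$
N=(2\rho)^{-d}=K\epsilon^{-D}.
$$

With $(d,\alpha,\beta)$ fixed, a sequence of parameters is *fine* if $R\to0$ and $N\to\infty$. When $\alpha<\beta$ we keep $M,\tilde M$ fixed, so this just means $\epsilon\to0$.

A pair of Borel functions $h\ge1$, $f\ge0$ on a cube $W$ is *admissible* if

$$
h(z)+f(x)\ge\|z-x\|^\beta\qquad(z,x\in W).
$$

One should think of $-f$ as a background and of $h(z)$ as the least height of a maximum hidden at $z$. For a cost density $\lambda(h,f)$, define

$$
V[\lambda]=\sup_{W,h,f}\int_W\lambda(h(z),f(z))\,dz .
$$

Let $V_B[\lambda]$ be the same supremum over cubes of side $2B^{1/\beta}$. We use the densities

$$
\lambda_s(h,f)=\sup_{u\ge h}\frac{1-1/u}{(u+f)^p\,\chi\big(s/(u+f)\big)}\qquad(0\le s<\infty),
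$$

$$
\lambda_\infty(h,f)=\sup_{u\ge h}\frac{(p+1)(p+2)\log u}{(u+f)^{p+2}},\qquad
\lambda_*(h,f)=\frac1{(h+f)^{p}}.
$$

Here $\chi(a)=\int_0^1\mathbb P(2a|Z|\le1-v)\,pv^{p-1}dv$ with $Z$ standard normal, so $\chi(0)=1$. All these densities are positive, continuous, and nonincreasing in $h$ and $f$. Write $V_0=V[\lambda_0]$ and $V_\infty=V[\lambda_\infty]$.

When $\alpha=\beta$, also put

$$
\zeta=\big(2^{\max(\alpha,1)}\tilde M/M\big)^{1/\alpha},\qquad b=\zeta^d/p .
$$

In that case $N=K$, and $bK$ depends only on $d$ and $\alpha$.

## 3 Five Preliminary Lemmas

In this section $c$ and $C$ depend only on $(d,\alpha,\beta)$. The first lemma is median elimination. The second protects a multistage method against failures in its later stages.

**LEMMA 1.** Let $\eta>0$ and $\delta\le1/2$. With $Ck(1+\sigma^2\eta^{-2}\log(1/\delta))$ observations, one can select from $k$ points one whose value is within $\eta$ of the best, with probability at least $1-\delta$.

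**LEMMA 2.** Let $x_0,\dots,x_m$ be points, let $0<e_k\le e_{k-1}/2$, and let $\eta>0$. With $2m+22\sigma^2/(\eta e_m)^2$ observations, one can find $\hat x$ with $\mathbb E\Delta(\hat x)\le\min_j\{\Delta(x_j)+\eta e_j\}$.

The remaining lemmas use scaled units. A *$B$-finisher with error $e$* is a procedure with a fixed budget that takes a point $x_0$ and returns $\hat x$, such that $\mathbb E\min\{\Delta(\hat x),B\}\le e$ whenever $\Delta(x_0)\le B$.

**LEMMA 3.** Let $B\ge2$ and $m=\lceil\log_2(M/(B\epsilon))\rceil\ge1$. A $B$-finisher with error $e$ yields an algorithm with expected error at most $e+3/B$. The additional budget is at most

$$
C\Big\{N\sum_{i=0}^{m-1}(2^iB)^{-D}+Ns^2/B+m+B^4s^2\Big\}.
$$

**LEMMA 4.** Fix $A,r_0>0$. Far enough along a fine sequence,

$$
\|(x-z)/\rho\|^\alpha\ge3\log^2N+(\|x\|+A)^\beta
$$

for all $\|z\|\le A$ and all $x$ in the domain with $\|x-z\|\ge r_0$.

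**LEMMA 5.** Define

$$
\bar V_0=\frac{p}{D(D+1)}\Big(\frac p{p+1}\Big)^D,\qquad
\bar V_\infty=\frac{(p+1)(p+2)^2}{(D+2)^2}\,e^{-(D+2)/(p+2)} .
$$

Statements involving $V_0$ assume $\alpha<\beta$.

(a) We have $0<V_0\le\bar V_0$ and $0<V_\infty\le\bar V_\infty$. If $\beta\ge1$, then also

$$
V_0\ge\Big(1-\frac q{2(p+1)}\Big)\bar V_0,\qquad V_\infty\ge\Big(1-\frac q{2(p+2)}\Big)\bar V_\infty .
$$

(b) $V[\lambda_s]\ge V_0+c\min(s,1)$.

(c) If $\alpha=\beta$ and $B\ge2$, then $V_B[\lambda_*]\le(bK)^{-1}\log B+C$.

## 4 Lower Bounds

A flat plateau with spikes of one height loses a constant factor. We instead use an arbitrary admissible background and allow spikes of every feasible height. On that single background, an algorithm must pay separately in each region to exclude the spikes there.

**PROPOSITION 1.** Along any fine sequence:

(a) if $\alpha<\beta$ and $s\ge0$ is constant, then $\nu\ge(1-o(1))NV[\lambda_s]$;

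(b) for arbitrary $s>0$, we have $\nu\ge(1-o(1))Ns^2V_\infty$.

When $\alpha=\beta$, one self-similar background can carry spikes at all scales. This removes the need for the hierarchy of benchmarks used by Du and Hong.

**PROPOSITION 2.** If $\alpha=\beta$ and $\zeta<1$, then for all $n$ and $\sigma$,

$$
\mathcal E_n(\sigma)\ge\frac{2^{-\alpha}\tilde M}{n+2}\exp\Big\{-\frac{(n+2)\,b}{(1-\zeta)^{2d}}\Big\}.
$$

## 5 Upper Bounds

Our algorithm divides a window around $x^*$ into cells and keeps a record value for each. It sweeps the cells in rounds, examining a small block of every cell per round. The current records define an admissible pair, which bounds the cost of the round. Records can rise only a bounded number of times, so the few blocks that raise one can be searched exhaustively.

Fix $B\ge2$ and $\eta\in(0,1/10)$. The symbol $\omega$ denotes quantities that depend only on $(d,\alpha,\beta,B,\eta)$ and vanish as $\eta\to0$. We consider three regimes.

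- **(L)** $s\to0$, with $\lambda=\lambda_0$.
- **(H)** $s\to\infty$, with $\lambda=\Gamma s^2\lambda_\infty$.
- **(Z)** Every observation is within $\eta/2$ of its mean. Here $\lambda=\lambda_*$, and $s$ is read as $0$.

**PROPOSITION 3.** Let $N\to\infty$, with the domain of side at least $2B^{1/\beta}$. In each regime there is eventually a $B$-finisher with error $1+\omega$ and budget $N\{V_B[\lambda]+\omega(1+s^2)\}$. In regime (Z), $\Delta(x_0)\le B$ implies $\Delta(\hat x)\le2$ surely.

**PROPOSITION 4.** Along a fine sequence with $\alpha<\beta$,

$$
\nu\le(1+o(1))NV_0\quad\text{if }s\to0,\qquad
\nu\le(1+o(1))\Gamma Ns^2V_\infty\quad\text{if }s\to\infty .
$$

The second bound also holds for $\alpha=\beta$ if $\log(M/\epsilon)=o(s^2)$.

## 6 Transfer Between Accuracies

Propositions 1 and 4 agree as $s\to0$. For other noise levels we prove convergence without identifying the best algorithm. We cut a high-accuracy problem into many interleaved problems of moderate accuracy and run a given algorithm on each.

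The piece containing $x^*$ need not satisfy Assumption 1. Its low values can be repaired without increasing the noise. Its remaining violations occur only at nearly optimal points, so the algorithm either fails to notice them or visits those points often.

**PROPOSITION 5.** Let $\alpha<\beta$. Fix two pairs of envelope constants, distinguished by primes. For every $\delta\in(0,1)$ and $C_0>0$ there is $\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$, $s>0$, and

$$
a:=\nu(\epsilon,s\epsilon)/N(\epsilon)\le C_0s^2,
$$

then

$$
\limsup_{\epsilon'\to0}\frac{\nu'(\epsilon',(1-\delta)s\epsilon')}{N'(\epsilon')}\le a+\delta(1+s^2).
$$

It is essential that $\epsilon_0$ does not depend on $s$.

## 7 Overall Minimax Error and Variance Dichotomy

### 7.1 The Case $\alpha<\beta$

**THEOREM 1.** Let $\alpha<\beta$. There is a continuous nondecreasing function $\Phi:[0,\infty)\to(0,\infty)$, depending only on $(d,\alpha,\beta)$, such that for all $M\ge\tilde M$ and every sequence $\sigma_n\ge0$ with $\sigma_n^2/n\to0$,

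$$
\mathcal E_n(\sigma_n)=(1+o(1))\,(K/n)^{1/D}\,\Phi\big(\sigma_n(n/K)^{1/D}\big).
$$

It has the following properties.

(a) $\Phi(0)=V_0^{1/D}$.

(b) There is $H\in[V_\infty,\Gamma V_\infty]$ such that $\Phi(t)\ge(Ht^2)^{1/(D+2)}$ for all $t$, and the ratio of the two sides tends to one as $t\to\infty$.

(c) $\Phi(t)\ge\Phi(0)+ct$ on $[0,1]$ for some $c>0$.

Parts (a) and (b) give the bound of Du and Hong with the best possible constant in each term:

$$
\mathcal E_n(\sigma)\ge(1-o(1))\max\Big\{\Big(\frac{HK\sigma^2}{n}\Big)^{\frac1{D+2}},\ \Big(\frac{V_0K}{n}\Big)^{\frac1D}\Big\}.
$$

The bracket on $H$ fixes the first term within the factor $\Gamma^{1/(D+2)}<\sqrt{e/2}<1.17$. Part (c) shows that even this optimal maximum is not the true error during the transition. It also shows that $\mathcal E_n(\sigma_n)/\mathcal E_n(0)\to1$ exactly when $\sigma_nn^{1/D}\to0$.

For the two examples of Du and Hong, with $\alpha=1$ and $\beta=2$, Lemma 5 gives these ranges.

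| $d$ | $\lim\mathcal E_n(0)\big/(K/n)^{1/D}$ | $\lim\mathcal E_n(\sigma)\big/(K\sigma^2/n)^{1/(D+2)}$, $\sigma>0$ |
|---|---|---|
| 1 | $[0.68,\ 0.89]$ | $[1.05,\ 1.15]$ |
| 10 | $[0.69,\ 0.73]$ | $[1.46,\ 1.57]$ |

### 7.2 The Case $\alpha=\beta$

**THEOREM 2.** Let $\alpha=\beta$ and $\delta\in(0,1)$. Suppose $M/\tilde M$ exceeds a threshold depending on $(d,\alpha,\delta)$.

(a) There are $c,C>0$, independent of $n$ and $\sigma$, such that for all $n\ge1$ and $\sigma\ge0$,

$$
c\,e^{-(1+\delta)bn}\le\mathcal E_n(\sigma)\le C\max\big\{\sigma/\sqrt n,\ e^{-(1-\delta)bn}\big\}.
$$

(b) For fixed $\sigma>0$, every limit point of $\mathcal E_n(\sigma)\big/\sqrt{V_\infty K\sigma^2/n}$ lies in $[1-\delta,\ \sqrt\Gamma+\delta]$.

Du and Hong's proof gives the exponent $24\alpha(\log5)3^{-d}$, under a condition that implies $M/\tilde M\ge80^\alpha$. For $\alpha\ge1$, Proposition 2 lowers it to $(\alpha/d)38^{-d}$ under the same condition. Theorem 2(a) answers their question about the exponent to leading order in the envelope ratio.

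## 8 Conclusion

When $\alpha<\beta$, the two sides of the variance dichotomy are the ends of one limiting curve, and the envelope constants affect that curve only through $K$. When $\alpha=\beta$, the same sweep gives the exponent for large envelope ratios. It remains to compute $H$ and the interior of $\Phi$ exactly, and to find the exponent at each fixed ratio.

# E-Companion

In scaled units, put $\mu_w(x)=(w-\|x/\rho\|^\alpha)_+$. Direct integration gives, for $w>0$,

$$
|\{\mu_w>0\}|=\frac{w^p}N,\qquad \int\mu_w=\frac{w^{p+1}}{(p+1)N},\qquad \int\mu_w^2=\frac{2w^{p+2}}{(p+1)(p+2)N}. \tag{2}
$$

## A Proofs in Section 3

### A.1 Proof of Lemma 1

In round $i=0,1,\dots$, set $\eta_i=\frac\eta4(\frac34)^i$ and $\delta_i=2^{-i-1}\delta$. Observe each remaining point $1+\lfloor8\sigma^2\eta_i^{-2}\log(3/\delta_i)\rfloor$ times and keep the better half, rounded up. Stop when one point remains.

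Each one-sided deviation of size $\eta_i/2$ has probability at most $\delta_i/3$. The best remaining value can fall by more than $\eta_i$ only if the best point is underestimated by that much, or at least half of the points are overestimated by that much. By Markov's inequality this has probability at most $\delta_i$.

Now $\sum\eta_i=\eta$ and $\sum\delta_i=\delta$. Round $i$ has at most $2^{1-i}k$ points, and $\frac12(\frac43)^2<1$, so the costs sum as claimed. ∎

### A.2 Proof of Lemma 2

Start with incumbent $x_0$. At step $k$, observe the incumbent and $x_k$ each $1+\lfloor8\sigma^2/(\eta e_k)^2\rfloor$ times, and keep the one with the larger sample mean.

The loss relative to the better point is at most the absolute error of the estimated difference. Its expectation is therefore at most $\eta e_k/2$. For each $j$, the final gap is at most $\Delta(x_j)$ plus the losses at steps $k\ge j$, whose expectations sum to at most $\eta e_j$. The cost follows from a geometric sum. ∎

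### A.3 Proof of Lemma 3

Any point has gap at most $2^mB$. For $i=m-1,\dots,0$, put $e_i=2^iB$ and suppose the current point has gap at most $2e_i$. By (1), $x^*$ lies within $(2e_i)^{1/\beta}$ of it.

Take a net of radius $\rho(e_i/2)^{1/\alpha}$ in that part of the domain. The ratio of the two radii is at least one, because $e_i\epsilon\le M$. Hence $CNe_i^{-D}$ points suffice. Apply Lemma 1 with accuracy $e_i/2$ and failure probability $\delta_i=B^{-2}4^{-i-1}$. On success, the new point has gap at most $e_i$. The cost of the step is at most

$$
CNe_i^{-D}\{1+s^2e_i^{-2}\log(1/\delta_i)\}.
$$

Run the finisher from the last point. Then apply Lemma 2 to all the points obtained, with levels $2^mB,\dots,B,1$ and $\eta=B^{-2}$.

If no step fails, the bound in Lemma 2 is at most $\min\{\Delta(\hat x),B\}+1/B$. If step $i$ is the first to fail, it is at most $4e_i$. Since $\sum_i4e_i\delta_i\le2/B$, the error bound follows. Adding the costs gives the budget. ∎

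### A.4 Proof of Lemma 4

Let $r=\|x-z\|$. Eventually $Rr\le2/3$. If $\alpha<\beta$, then

$$
(r/\rho)^\alpha=M(Rr)^\alpha/\epsilon\ge(Rr)^{\alpha-\beta}r^\beta\ge\vartheta^2r^\beta
$$

for a constant $\vartheta>1$. If $\alpha=\beta$, the same final bound holds because $\rho\to0$.

Splitting $(r/\rho)^\alpha$ into fractions $1/\vartheta$ and $1-1/\vartheta$ gives

$$
(r/\rho)^\alpha\ge\vartheta r^\beta+(1-1/\vartheta)(2r_0)^\alpha N^{1/p}.
$$

Finally, $(\|x\|+A)^\beta\le(r+2A)^\beta\le\vartheta r^\beta+O(1)$. ∎

### A.5 Proof of Lemma 5

For an admissible pair put $w=h+f\ge1$. Adding two constraints gives

$$
w(z)+w(x)\ge2\|z-x\|^\beta. \tag{3}
$$

Thus $\{w\le a\}$ has diameter at most $a^{1/\beta}$, and hence volume at most $a^q$. For nonincreasing $\psi\ge0$ it follows that

$$
\int_W\psi(w)\le\int_0^{|W|}\psi\big(\max(1,v^{1/q})\big)\,dv. \tag{4}
$$

**(a)** The pair $(h,f)=(1,0)$ on a unit cube gives positivity.

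Both densities have the form $\sup_{u\ge h}\varphi(u)(u+f)^{-P}$, with $\varphi$ increasing and concave, and $P=p$ or $P=p+2$. The function $\varphi(a)a^{-P}$ is unimodal, with mode $w_0=1+1/p$ or $w_0=e^{1/(p+2)}$ respectively. Each density is at most $\psi(w)=\sup_{a\ge w}\varphi(a)a^{-P}$. By (4), its integral is at most

$$
\varphi(w_0)w_0^{q-P}+q\int_{w_0}^\infty\varphi(a)a^{q-P-1}da .
$$

This equals $\bar V_0$ or $\bar V_\infty$ respectively.

For $\beta\ge1$, take

$$
w(z)=\max\{w_0,(2\|z\|)^\beta\},\qquad h=\frac{w+w_0}2,\qquad f=\frac{w-w_0}2 .
$$

By convexity of $r\mapsto r^\beta$, this pair is admissible on every cube. By concavity of $\varphi$, its density is at least $\frac12\{\varphi(w)+\varphi(w_0)\}w^{-P}$.

Over $\mathbb R^d$, the function $\varphi(w)w^{-P}$ integrates to the upper bound just found. The function $\varphi(w_0)w^{-P}$ integrates to $\varphi(w_0)w_0^{q-P}P/(P-q)$, which is $\frac{D+1}{p+1}\bar V_0$ or $\frac{D+2}{p+2}\bar V_\infty$. Averaging gives the lower bounds.

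**(b)** By (4), for $A\ge1$,

$$
\int_{w>A}\lambda_0\le\int\max(w,A)^{-p}\le(p/D)A^{-D}.
$$

Fix $A$ so that this is at most $V_0/2$. On $\{w\le A\}$, the supremum defining $\lambda_0$ is attained with $u+f$ below a constant $A'$. There $\lambda_s\ge\lambda_0/\chi(s/A')$, and elsewhere $\lambda_s\ge\lambda_0$. Nearly optimal pairs for $V_0$ therefore give

$$
V[\lambda_s]\ge V_0+\tfrac12V_0\{1/\chi(s/A')-1\}.
$$

Restricting the integral for $1-\chi(a)$ to $1-v\le\min(a,1)$ shows that $1-\chi(a)\ge c\min(a,1)$.

**(c)** Here $p=q$. If $\alpha\ge1$, then $(bK)^{-1}=p$, and (4) gives $\int_Ww^{-p}\le1+\log|W|\le p\log B+C$.

If $\alpha<1$, then $(bK)^{-1}=2^{d-p}p$. Choose $x$ with $w_1:=w(x)\le2\inf w$. By (3),

$$
w(z)\ge\max\{w_1/2,\ 2\|z-x\|^\alpha-w_1\}.
$$

Rescaling $z-x$ by $w_1^{1/\alpha}\ge1$ gives

$$
\int_Ww^{-p}\le\int_{\|z\|\le2B^{1/\alpha}}\max\{\tfrac12,\,2\|z\|^\alpha-1\}^{-p}dz\le2^{d-p}p\log B+C. \qquad∎
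$$

## B Proofs in Section 4

### B.1 Proof of Proposition 1

**The instances.** Fix an admissible pair on a cube $W$ centered at the origin, and let $A=\max_W\|z\|$. First replace $h$, and then $f$, by

$$
h(z)\leftarrow\max\Big\{1,\sup_{x\in W}\big(\|z-x\|^\beta-f(x)\big)\Big\},\qquad
f(x)\leftarrow\sup_{z\in W}\big(\|z-x\|^\beta-h(z)\big)_+ .
$$

Neither function increases on $W$, so the integral of each density does not decrease. Both functions are now continuous. The constraint holds for all $z\in W$ and $x\in\mathbb R^d$, and $f(x)\le(\|x\|+A)^\beta$.

Let $y_0=-f$. Take a closed cube $Q\subset W$ and numbers $u\ge\max_Qh$ and $w>u+\max_Qf$. For $z\in Q$ define

$$
y_z(x)=\max\{y_0(x),\ u-\|(x-z)/\rho\|^\alpha\}.
$$

Its maximum is $u$, attained at $z$. Its gap is $\min\{u+f(x),\|(x-z)/\rho\|^\alpha\}$, so (1) holds.

By Lemma 4, eventually $y_z=y_0$ outside any fixed neighborhood of $z$. Continuity of $f$ then gives

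$$
0\le y_z-y_0\le\mu_w(\cdot-z)\qquad(z\in Q).
$$

**The cost of one cube.** Use $\mathcal N(0,s^2)$ noise and an algorithm with worst-case expected error at most $1$. Write $\mathbb P_0,\mathbb P_z$ for the laws of its run under $y_0,y_z$. Let $n_Q$ be its expected number of queries within $\rho w^{1/\alpha}$ of $Q$ under $\mathbb P_0$.

On the event $A_z=\{\mu_w(\hat x-z)=0\}$, the error under $y_z$ is at least $u$. Hence $\mathbb P_z(A_z)\le1/u$. On the other hand, by (2), the average of $\mathbb P_0(A_z)$ over $z\in Q$ is at least $1-w^p/(N|Q|)=1-o(1)$.

For (a), couple the two runs maximally at each step until they first differ. This gives

$$
\mathbb P_0(A_z)-1/u\le\mathbb E_0\sum_k\mathbb P\big(2s|Z|<\mu_w(x_k-z)\mid x_k\big).
$$

The integral over $z$ of a summand is at most $w^p\chi(s/w)/N$. It vanishes for queries not counted by $n_Q$. Therefore

$$
n_Q\ge N|Q|\,\frac{1-1/u-o(1)}{w^p\chi(s/w)} .
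$$

For (b), let $\mathsf h$ be the binary entropy. The chain rule and data processing give

$$
\frac1{2s^2}\mathbb E_0\sum_k\mu_w(x_k-z)^2\ge{\rm KL}(\mathbb P_0\|\mathbb P_z)\ge\mathbb P_0(A_z)\log u-\mathsf h(\mathbb P_0(A_z)).
$$

Integrating over $Q$, and using (2) and the concavity of $\mathsf h$, we get

$$
n_Q\ge N|Q|s^2\,\frac{(p+1)(p+2)(\log u-o(1))}{w^{p+2}} .
$$

**Summation.** Take finitely many disjoint closed cubes $Q$. Their neighborhoods are eventually disjoint, and they share the benchmark $\mathbb P_0$. Thus the budget is at least $\sum_Qn_Q$.

Optimizing $u$ and $w$ gives the density evaluated at $(\max_Qh,\max_Qf)$ on each cube. By continuity, these Riemann sums approach the integral over $W$. Taking the supremum over admissible pairs finishes the proof. ∎

### B.2 Proof of Proposition 2

Use the original units, center the domain at $0$, and take zero noise. Put $c=2^{\max(\alpha,1)-1}\ge1$, so that $\|x-z\|^\alpha\le c(\|x\|^\alpha+\|z\|^\alpha)$. For $r\le\|z\|\le1/2$, define

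$$
y_0(x)=-c\tilde M\|x\|^\alpha,\qquad y_z(x)=\max\{y_0(x),\ c\tilde M\|z\|^\alpha-M\|x-z\|^\alpha\}.
$$

The gap of $y_z$ is $\min\{c\tilde M(\|x\|^\alpha+\|z\|^\alpha),\,M\|x-z\|^\alpha\}$, so Assumption 1 holds.

Give $z$ the measure $\|z\|^{-d}dz$, whose total mass is $d2^d\log(1/(2r))$. If $y_z(x)\ne y_0(x)$, then $\|x-z\|<\zeta\max(\|x\|,\|z\|)$. This implies

$$
\|z\|>(1-\zeta)\|x\|,\qquad \|x-z\|<\zeta\|x\|/(1-\zeta).
$$

So, for fixed $x$, the set of such $z$ has mass at most $m_0=(2\zeta)^d(1-\zeta)^{-2d}$.

Choose $r$ so that the total mass is $(n+2)m_0$. Fix the algorithm's randomness and run it on $y_0$. For a fraction at least $1/(n+2)$ of the mass, $y_z=y_0$ at all $n$ queries and at the output. For those $z$, the run on $y_z$ is the same, and its error is at least

$$
\tilde Mr^\alpha=2^{-\alpha}\tilde M\exp\{-(n+2)b(1-\zeta)^{-2d}\}.
$$

Average over $z$ and over the randomness. ∎

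## C Proofs in Section 5

Put $\bar B=(2^\beta+1)B+1$.

### C.1 Probing One Block

**LEMMA 6.** Let $Q$ be a cube of fixed side in the domain, and let $g\in\mathbb R$, $h\in[1,\bar B]$, $f\in[0,\bar B]$. In each regime, eventually and uniformly in these data, there is a procedure that returns $\hat x\in Q$ and always uses at most

$$
\{\lambda(h,f)+\omega(1+s^2)\}N|Q|
$$

observations. If $x^*\in Q$ and $u:=y^*-g-f\in[h,\bar B]$, then $\mathbb P(y(\hat x)<g+2\eta)$ is at most $1/u+\omega$ in (L) and (H), and is zero in (Z).

*Proof.* Given a cubic lattice, take its points within $\rho(2\bar B)^{1/\alpha}$ of $Q$ and project them onto $Q$. Call the results, with multiplicity, *sites*. Projection does not increase the distance to $x^*\in Q$. A lattice of density $\Lambda N$ has $(1+o(1))\Lambda N|Q|$ sites.

Call a site *good* if its value is at least $g+3\eta$. In (L) and (H) it suffices to produce a list of $o(N)$ sites that contains a good one. Lemma 1, with accuracy and failure probability $\eta$, then finishes at cost $o(N(1+s^2))$. If the list is empty, return any point of $Q$.

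By (1), $y\ge g+5\eta$ at every point of the domain in the cube of volume $(u+f-5\eta)^p/N$ centered at $x^*$.

**Regime (Z).** A lattice of density $N(h+f-5\eta)^{-p}$ meets that cube. Observe every site once and return the one with the largest observation.

**Regime (L).** Use a uniformly shifted lattice of density $N\lambda_0(h,f)$. It meets that cube with probability

$$
\min\{1,\ \lambda_0(h,f)(u+f-5\eta)^p\}\ge1-1/u-\omega .
$$

Observe every site once, and flag it if the observation is at least $g+4\eta$. List the first $\lceil Ns\rceil+1$ flagged sites.

By Chebyshev's inequality, a site of value at least $g+5\eta$ is flagged with probability $1-O(s^2)$. The number of flagged sites that are not good has mean $O(Ns^2)$, so it is at most $\lceil Ns\rceil$ with probability $1-O(s)$. When all three events occur, the list contains a good site.

**Regime (H).** Let $u_0\ge h$ attain the supremum in $\lambda_\infty(h,f)$. Put

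$$
\Lambda=\Gamma\lambda_\infty(h,f),\qquad \theta=\frac{u_0+f}{p+2},\qquad E(u)=\frac{2\Lambda\theta}{p+1}(u+f-\theta)_+^{p+1}.
$$

The numbers $u_0,\Lambda,\theta$ stay in compact subsets of $(0,\infty)$. Substitution gives

$$
E(u_0)=\log u_0,\qquad E'(u_0)=\frac{(p+2)\log u_0}{u_0+f}.
$$

Optimality of $u_0$ implies $E'(u_0)\ge1/u_0$, with equality if $u_0>h$. Since $E-\log$ is convex,

$$
E(u)\ge\log u\qquad(u\ge h). \tag{5}
$$

Use a lattice of spacing $2\xi\rho$, with a small constant $\xi$ chosen below. Set $a=\xi^d\Lambda\theta s^2$ and $T=\lceil s^2\log^2N\rceil$. At each site, accumulate the increments $Y-g-3\eta-\theta$. Discard the site as soon as their sum is at most $-a$. The site *survives* if this has not happened after $T$ observations.

Stop all sampling if the total reaches $(\Lambda+\eta)s^2N|Q|$. List up to $\sqrt N$ survivors and $\lceil N^{2/3}\rceil$ uniformly random sites.

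If at least $\sqrt N$ sites are good, the random sites include one with probability $1-o(1)$. Assume from now on that fewer are good, and analyze the tests without the cap on the total.

*Cost.* Good sites cost at most $\sqrt NT=o(Ns^2)$. At any other site, with noise terms $X_i$, the walk lies below $\sum(X_i-\theta)$. Such a site survives with probability at most $e^{-c\log^2N}$, so with probability $1-o(1)$ none survives.

Let $\tau$ be the time at which the upper walk reaches $-a$, capped at $T$. Subgaussianity gives $\mathbb EX_i^4\le16s^4$, and hence $\mathbb EX_\tau^4\le16s^4\mathbb E\tau$. By Wald's identity,

$$
\theta\,\mathbb E\tau\le a+\theta+\mathbb E|X_\tau|\le a+\theta+2s(\mathbb E\tau)^{1/4}.
$$

Since $s\to\infty$, this gives $\mathbb E\tau\le(\xi^d\Lambda+o(1))s^2$. There are $(1+o(1))\xi^{-d}N|Q|$ independent tests, and the variance of their total cost is $O(NT^2)=o(N^2s^4)$. So the cap is reached with probability $o(1)$.

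*Detection.* A site with drift $m>0$ is good. For its walk $S_k$, the process $\exp(-2mS_k/s^2)$ is a supermartingale. The site is therefore discarded with probability at most $e^{-2ma/s^2}$. By (1), all such sites are discarded with probability at most

$$
\exp\Big\{-2\Lambda\theta\,\xi^d\sum_{x\in\text{lattice}}\mu_{u+f-3\eta-\theta}(x-x^*)\Big\}.
$$

This is a Riemann sum for the middle integral in (2), with an error that does not depend on $\rho$. For small $\xi$, the bound is at most $\exp\{\eta-E(u-3\eta)\}$, uniformly in the data. By (5), this is at most $1/u+\omega$. ∎

### C.2 Proof of Proposition 3

**The procedure.** Let $W$ be a cube of side $2B^{1/\beta}$ in the domain that contains all feasible points within $B^{1/\beta}$ of $x_0$. Then $x^*\in W$ whenever $\Delta(x_0)\le B$.

Divide $W$ into $I$ congruent cells $C_i$, small enough that

$$
{\rm dist}(C_i,C_k)^\beta\ge\|z-x\|^\beta-\eta\qquad(z\in C_i,\ x\in C_k).
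$$

Divide each $C_i$ into $J$ congruent blocks $Q_{ij}$, where $J$ is a large constant chosen below.

To *measure* a point, take a sample mean and subtract $\eta/2$. Call the measurement *accurate* if it lies in $[y-\eta,y]$. There will be at most $1+IJ$ measurements. With $O(1+s^2)$ observations in total, all are accurate with probability at least $1-\eta$. In (Z), one observation per measurement is surely accurate.

Let $m_0$ be a measurement of $x_0$, and start with the records $g_i=m_0-2^\beta B$. In round $j=1,\dots,J$, do the following.

1. Compute
$$
\bar g=\max\{m_0,\max_ig_i\},\qquad f_i=\bar g-g_i,\qquad h_i=\max\Big\{1,\max_k\big({\rm dist}(C_i,C_k)^\beta-f_k\big)\Big\}.
$$
2. For each $i$, apply Lemma 6 to $Q_{ij}$ with $(g_i,h_i,f_i)$, and measure its output. If a measurement exceeds $m_0+B+\eta$, stop and return $x_0$.
3. For each $i$ whose measurement is at least $g_i+\eta$, *mark* $Q_{ij}$ and replace $g_i$ by that measurement.

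Finally, form a list of all measured points and a $\rho\eta^{1/\alpha}$-net of every marked block. Select from it by Lemma 1, with accuracy and failure probability $\eta$. In (Z), instead observe each listed point once and take the largest.

**Budget.** The stopping rule keeps $h_i,f_i\le\bar B$. In every round, the step functions with values $(h_i+\eta,f_i)$ on $C_i$ are admissible. By uniform continuity of the densities, the probes of that round cost at most

$$
\frac NJ\sum_i|C_i|\{\lambda(h_i,f_i)+\omega(1+s^2)\}\le\frac NJ\{V_B[\lambda]+\omega(1+s^2)\}.
$$

Each cell receives at most $\bar B/\eta$ marks, so the marked volume is at most $\bar B|W|/(\eta J)$. The final selection therefore costs at most $(C/J+o(1))N(1+s^2)$, where $C$ depends on $B$ and $\eta$ but not on $J$. Choose $J\ge C/\eta$. These bounds hold for every sequence of observations.

**Error.** Suppose $\Delta(x_0)\le B$. As long as measurements are accurate, the procedure does not stop early, and

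$$
g_k+{\rm dist}(x^*,C_k)^\beta\le y^*\qquad\text{for all }k.
$$

This holds initially because $({\rm diam}\,W)^\beta=2^\beta B$. It holds after an update by (1).

Consider the round in which a block $Q_{ij}\ni x^*$ is probed, and condition on the past. Put $u=y^*-\bar g\le\bar B$. Some measured point has gap at most $u$.

If $u<1$, a successful final selection has gap at most $1+\eta$.

If $u\ge1$, the last display gives $u\ge h_i$, so Lemma 6 applies. When the probe succeeds, the block is marked and the final gap is at most $2\eta$. Otherwise the final gap is at most $u+\eta$, and this has conditional probability at most $1/u+\omega$.

Inaccurate measurements and a failed final selection add at most $2\eta B$ to the truncated error. Hence $\mathbb E\min\{\Delta(\hat x),B\}\le1+\omega$. In (Z) nothing fails, so the gap is at most $1+\eta$. ∎

### C.3 Proof of Proposition 4

If $\alpha<\beta$, then $m=O(\log N)$ in Lemma 3. Its additional budget is at most

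$$
N(1+s^2)\{CB^{-\min(D,1)}+o(1)\}. \tag{6}
$$

If $\alpha=\beta$ and $m=o(s^2)$, it is at most $Ns^2(C/B+o(1))$.

Combining Lemma 3 with Proposition 3 gives expected error at most $e=1+\omega+3/B$. Apply this with $\epsilon/e$ in place of $\epsilon$. That multiplies $N$ by $e^D$ and $s$ by $e$. Let $\eta\to0$ and then $B\to\infty$. ∎

## D Proof of Proposition 5

Let $\mathcal A$ be an algorithm with budget $n=aN$ and scaled error at most $1$ at noise level $s$. The symbols $N,\rho,\mathcal X$ refer to its scaled problem. The new problem has parameters $N',\rho'$ and scaled noise level $(1-2\eta)s$. The symbols $y,x^*,\Delta$ refer to the new problem.

We construct a $B$-finisher for the new problem with error $1+\omega$ and budget $N'\{a+\omega(1+s^2)\}$. Here $\omega$ may also depend on $C_0$. This suffices: Lemma 3, the bound (6), and the change of unit in C.3 then give the proposition when $B$ is large and $\eta$ is small.

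Constants are chosen in the order $B,\eta,\gamma,\ell$, with $\gamma,\ell$ small. Then $N$ is taken large, independently of $s$. Finally $N'\to\infty$. Put

$$
\xi=\eta\gamma^{1/\alpha},\qquad L=\log^2N .
$$

Take the window $W\ni x^*$ as in C.2 and translate it to be centered at $0$. Let $W^+$ be its $3\ell$-neighborhood and let $A={\rm diam}\,W^+$. For large $N$ we have $W^+\subset\mathcal X$.

Estimate $y(x_0)$ and subtract the estimate from all later observations. With probability at least $1-\eta$, and at negligible cost, we then have $|y^*|\le B+1$.

**Step 1: splitting the window.** Let $k=\lceil(1+\eta)^{1+1/\alpha}\rho/\rho'\rceil$, so that $k^dN\le(1+\omega)N'$. Draw $U$ uniformly from $[0,\ell)^d$. For $j\in\{0,\dots,k-1\}^d$ and $i\in\mathbb Z^d$, define

$$
T_jx=U+\ell i+\frac{\ell j+(x-\ell i)}k\qquad\text{for }x\in\ell(i+[0,1)^d).
$$

The images of the maps $T_j$ partition $\mathbb R^d$, and $\|T_jx-x\|\le2\ell$.

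There is a unique pair $(j^*,z)$ with $T_{j^*}z=x^*$. The position of $z$ within its cell is uniform. So, with probability at least $1-2d\eta$, it is at distance at least $\eta\ell$ from the cell's boundary. Assume this.

Let $[x]$ be the point of $\xi\rho\mathbb Z^d$ nearest to $x$. Let $P_jx$ be the projection of $T_j[x]$ onto $W$, and write $P=P_{j^*}$. On $W^+$, each $P_j$ takes $O(N)$ values and moves points by at most $6\ell$. Since $\|z-x^*\|\le2\ell$, (1) gives, for small $\ell$,

$$
\Delta(Px)\ge\|x-z\|^\beta-\gamma\qquad(x\in W^+). \tag{7}
$$

If $\|x-z\|\le\eta\ell/2$, then $x\in W^+$ and $[x]$ lies in the cell of $z$. Hence $\|Px-x^*\|\le(\|x-z\|+\xi\rho)/k$, and

$$
(1+\eta)\Delta(Px)\le\Big(\frac{\|x-z\|/\rho+\xi}{1+\eta}\Big)^\alpha\le\|(x-z)/\rho\|^\alpha+\gamma. \tag{8}
$$

The last step uses $(r+\xi)/(1+\eta)\le\max(r,\xi/\eta)$.

**Step 2: raising very low values.** At the points of $P_j(W^+)$, we produce observations with no larger subgaussian parameter and with means $\tilde y$ satisfying

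$$
\max(y,-L)\le\tilde y\le\max(y,-L/2)+\gamma. \tag{9}
$$

*If $s^2\le L$,* replace $Y$ by $Y'=\max(Y,-L)$. Both $Y'$ and $Y''=Y-Y'$ are nondecreasing functions of $Y$. Chebyshev's association inequality and Jensen's inequality give

$$
\mathbb Ee^{\lambda(Y-\mathbb EY)}\ge\mathbb Ee^{\lambda(Y'-\mathbb EY')}\,\mathbb Ee^{\lambda(Y''-\mathbb EY'')}\ge\mathbb Ee^{\lambda(Y'-\mathbb EY')}.
$$

The lower bound in (9) is immediate. The upper bound holds because the noise $X$ satisfies $\mathbb E(-L/2-X)_+\le2e^{-L/8}\le\gamma$.

*If $s^2>L$,* first observe each point of $P_j(W^+)$ exactly $\lceil s^2/L\rceil$ times. This costs $O(Ns^2/L)$ for each $j$. For $j=j^*$, all the sample means are within $L/4$ of the truth with probability $1-O(Ne^{-L/32})\ge1-\eta$. At points whose sample mean is below $-3L/4$, answer with the constant $-L/2$ from now on. Elsewhere use fresh observations. On the event just described, (9) holds for $j^*$.

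**Step 3: the finisher.** For every $j$, run $\mathcal A$ on the following simulated problem.

- A query $x\in W^+$ receives $1+\eta$ times a modified observation at $P_jx$.
- A query $x\notin W^+$ receives $-L-(\|x\|+A)^\beta$.
- Independent $\mathcal N(0,\eta s^2)$ noise is added to every answer.

The total variance proxy is at most $\{(1+\eta)^2(1-2\eta)^2+\eta\}s^2\le s^2$.

From each run, keep the output and $\lceil\sqrt\gamma N\rceil$ queries drawn uniformly with replacement. Map these points by $P_j$. Select from the combined list by Lemma 1, with accuracy and failure probability $\eta$.

For small $\gamma$ and large $N$, the total cost is at most

$$
k^dN\{a+\omega(1+s^2)\}\le N'\{a+\omega(1+s^2)\},
$$

where the second inequality uses $a\le C_0s^2$.

**Step 4: a nearby valid problem.** Condition on $U$ and on the preliminary estimates. Assume the favorable events above, which fail with total probability at most $(2d+2)\eta$. Let $y_1$ be the mean function in run $j^*$, and put $v=(1+\eta)y^*-\gamma$.

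We have $y_1(x)\ge v-\|(x-z)/\rho\|^\alpha$ throughout $\mathcal X$. Within distance $\eta\ell/2$ of $z$, this follows from (8) and (9). Elsewhere it follows from Lemma 4, since $v-y_1(x)\le3L+(\|x\|+A)^\beta$. Consequently

$$
y_2(x)=\min\{y_1(x),\ v-\|x-z\|^\beta\}
$$

satisfies (1), with maximizer $z$ and maximum $v$.

Call $x$ *regular* if $x\in W^+$ and $y(Px)\ge-L/2$. By (9), regular points satisfy

$$
y_1(x)\le v+3\gamma-(1+\eta)\Delta(Px). \tag{10}
$$

For large $N$, all other points satisfy $y_1(x)\le v-\|x-z\|^\beta-B$. Therefore

$$
\min\{\Delta(Px),B\}\le v-y_2(x)+3\gamma\qquad(x\in\mathcal X). \tag{11}
$$

Let $G=\{y_1\ne y_2\}$. Its points are regular. For $x\in G$, (7) and (10) give

$$
0<y_1(x)-y_2(x)\le4\gamma-\eta\Delta(Px).
$$

So on $G$ the two means differ by at most $4\gamma$, and $\Delta(Px)\le4\gamma/\eta$.

**Step 5: the error.** Put $m=\lceil s^2/\gamma\rceil$. Compare the runs of $\mathcal A$ with means $y_1$ and $y_2$ and the same noise laws. Stop each run just before it receives the answer to its $m$th query in $G$.

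Because of the added Gaussian noise, the divergence between the stopped runs is at most

$$
(m-1)\frac{(4\gamma)^2}{2\eta s^2}\le\frac{8\gamma}\eta .
$$

By Pinsker's inequality, their total variation distance is at most $2\sqrt{\gamma/\eta}$. The guarantee of $\mathcal A$ applies to $y_2$. With (11), the output $\hat x$ of the actual run therefore satisfies

$$
\mathbb E\big[\min\{\Delta(P\hat x),B\};\ \text{fewer than }m\text{ queries in }G\big]\le1+3\gamma+2B\sqrt{\gamma/\eta}.
$$

If at least $m$ queries fall in $G$, the retained queries all miss $G$ with probability at most

$$
\exp(-\sqrt\gamma Nm/n)\le\exp\{-1/(C_0\sqrt\gamma)\}.
$$

When they do not miss it, the list contains a point of gap at most $4\gamma/\eta$.

Choose $\gamma$ small enough that all these additional terms are at most $\eta$. Adding the exceptional events and the loss from the final selection, the truncated error is at most $1+\omega$. ∎

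## E Proofs in Section 7

### E.1 Proof of Theorem 1

**The limiting budget.** For $M=\tilde M=1$, define the nondecreasing function

$$
F(s)=\limsup_{\epsilon\to0}\nu(\epsilon,s\epsilon)/N(\epsilon).
$$

By Propositions 1(a) and 4 and monotonicity in the noise, $\nu/N\to V_0$ whenever $\epsilon,s\to0$. This holds for any $M\ge\tilde M$. A diagonal argument gives $F(0+)=F(0)=V_0$.

Averaging repeated observations shows that, for $s,s_0>0$,

$$
\nu(\epsilon,s\epsilon)\le\lceil s^2/s_0^2\rceil\,\nu(\epsilon,s_0\epsilon). \tag{12}
$$

Hence $\limsup\nu/N$ is finite at every fixed $s$, for any envelope constants. It also follows that

$$
F(s)/s^2\to H:=\inf_{s>0}F(s)/s^2\qquad(s\to\infty).
$$

By Proposition 5, for $s'<s$ the upper limit of $\nu/N$ at level $s'$ is at most its lower limit at level $s$. This remains true when the two limits use different envelope constants. Thus, for any $M\ge\tilde M$ and any sequence with $\epsilon\to0$ and $s\to s_*<\infty$,

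$$
F(s_*-)\le\liminf\nu/N\le\limsup\nu/N\le F(s_*+), \tag{13}
$$

where $F(0-)=V_0$.

Now let $\epsilon\to0$ and $s\to\infty$. By (12) and (13), $\limsup\nu/(Ns^2)\le H$. Proposition 5 therefore applies with a fixed $C_0$ and eventually gives

$$
H(1-\delta)^2s^2\le F((1-\delta)s)\le\nu/N+\delta(1+s^2).
$$

Since $\delta$ is arbitrary,

$$
\nu=(1+o(1))HNs^2 . \tag{14}
$$

Propositions 1(b) and 4 give $0<V_\infty\le H\le\Gamma V_\infty$.

**The function $\Phi$.** Define

$$
\Phi(t)=\inf\{e>0:\ F(t/e)\le e^D\}.
$$

The ratio $F(t/e)/e^D$ decreases strictly from $\infty$ to $0$ as $e$ grows. So $\Phi$ is positive, finite and nondecreasing. For $c\ge1$ we have $\Phi(ct)\le c\Phi(t)$, which gives continuity on $(0,\infty)$. The equality $F(0+)=F(0)=V_0$ gives continuity at $0$ and part (a).

Part (b) follows from $F(s)\ge Hs^2$ and $F(s)/s^2\to H$.

By Proposition 1(a) and Lemma 5(b), $F(s)\ge V_0+c\min(s,1)$. Since $\Phi\le\Phi(1)$ on $[0,1]$, we get $\Phi(t)^D\ge V_0+c't$ there. This proves (c).

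**Inversion.** Note that $\nu(\epsilon,\sigma)\le n$ implies $\mathcal E_n(\sigma)\le\epsilon$, while $\nu(\epsilon,\sigma)>n$ implies $\mathcal E_n(\sigma)\ge\epsilon$. Put $t_n=\sigma_n(n/K)^{1/D}$. By passing to subsequences, we may assume $t_n\to t\in[0,\infty]$.

If $t<\infty$, take $\epsilon=e(K/n)^{1/D}$ with $e$ fixed. Then $n=e^DN$ and $s\to t/e$. For $e>e'>\Phi(t)$, (13) gives

$$
\limsup\nu/N\le F(t/e')\le e'^D<e^D .
$$

For $e<e'<\Phi(t)$, it gives

$$
\liminf\nu/N\ge F(t/e')>e'^D>e^D .
$$

Hence $\mathcal E_n(\sigma_n)/(K/n)^{1/D}\to\Phi(t)$, and continuity of $\Phi$ gives the claim.

If $t=\infty$, take $\epsilon=e(HK\sigma_n^2/n)^{1/(D+2)}$ with $e$ fixed. Then $\epsilon\to0$ and $s\to\infty$, so (14) gives $\nu/n\to e^{-(D+2)}$. Hence $\mathcal E_n(\sigma_n)\sim(HK\sigma_n^2/n)^{1/(D+2)}$. By (b), this is again the claimed formula. ∎

### E.2 Proof of Theorem 2

**(a)** The lower bound follows from Proposition 2 once $(1-\zeta)^{-2d}<1+\delta$.

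For the upper bound, put $\delta_1=\delta/2$. Choose $B\ge4$ large, then $\eta$ small, and then $M/\tilde M$ large. By Lemma 5(c), the finisher of regime (Z) uses $n_Z$ values, where

$$
n_Z+2\le b^{-1}\log B+CK\le(1+\delta_1)b^{-1}\log(B/2).
$$

The second inequality holds for large $B$ because $bK$ depends only on $d$ and $\alpha$. From now on, constants may depend on everything except $n$, $\sigma$ and the number $m$ of phases.

In the original units, set $e_0=M$, $e_1=2^{-\alpha}\tilde M$, and $e_k=2e_{k-1}/B$ for $k\ge2$. Phase $k\le m$ turns a point of gap at most $e_{k-1}$ into one of gap at most $e_k$, except with probability

$$
\pi_k=2^{k-m-1}e_m/e_{k-1}.
$$

Phase 1 applies Lemma 1 to a fixed net of $\mathcal X$. Phase $k\ge2$ runs the (Z) finisher with unit $\epsilon=e_{k-1}/B$. Its window fits in the domain because $e_{k-1}\le e_1$. Each value it requests is an average of

$$
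1+\big\lfloor8\sigma^2(\eta\epsilon)^{-2}\log(2n_Z/\pi_k)\big\rfloor
$$

observations. The condition of regime (Z) then holds throughout the phase with probability at least $1-\pi_k$.

After the last phase, apply Lemma 2 with its tolerance parameter equal to $1$. Splitting according to the first failed phase, the expected error is at most

$$
2e_m+\sum_k2\pi_ke_{k-1}\le4e_m .
$$

Since $\log(1/\pi_k)\le C(m-k+1)$, the total budget is at most

$$
(1+\delta_1)b^{-1}\log(e_1/e_m)+C(1+\sigma^2/e_m^2).
$$

Take the largest $m\ge1$ with

$$
e_m\ge\max\{e_1e^{-(1-\delta)bn},\ C'\sigma/\sqrt n\}.
$$

The budget is then at most $(1-\delta_1)n+C+Cn/C'^2$, which is at most $n$ for large $C'$ and $n$. Also, $e_m$ is at most $B/2$ times the displayed maximum. If no such $m$ exists, or if $n$ is bounded, the trivial bound $\mathcal E_n\le M$ suffices.

**(b)** Suppose the claim fails for a sequence of ratios $M/\tilde M\to\infty$. For each ratio there are a value $\sigma>0$ and arbitrarily large $n$ for which the normalized error lies outside the stated interval.

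Let $\epsilon=e\sqrt{V_\infty K\sigma^2/n}$ with $e>0$ fixed. Choose those $n$ so large that $R\to0$, $s\to\infty$ and $\log(M/\epsilon)=o(s^2)$. The sequence is then fine, and $Ns^2V_\infty=n/e^2$.

Proposition 1(b) gives $\nu>n$ eventually if $e<1$. Proposition 4 gives $\nu\le n$ eventually if $e>\sqrt\Gamma$. Taking $e=1-\delta$ and $e=\sqrt\Gamma+\delta$ gives a contradiction. ∎
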